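\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{hyp}{Subset-sum hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
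\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\phib}{\boldsymbol{\phi}}
\newcommand{\eps}{\epsilon}

\title{Near-Optimal Symbol Error Rate by Local Updates on Every MIMO Channel with Weakest-Mode SNR above $(2+\zeta)\log\kappa+O(\log\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoder that minimizes the symbol error rate (SER) of a multiple-input multiple-output system sums over exponentially many data vectors. We ask when local updates of a cheap initial estimate can replace this sum. The channel is an arbitrary fixed matrix with $n$ linearly independent columns; only the PAM data and the Gaussian noise are random. Let $\lambda$ be the signal-to-noise ratio of the weakest eigenmode and $\kappa$ the condition number of the Gram matrix. For any fixed $\zeta>0$ and large $n$, we show that if $\lambda\geq(2+\zeta)\log\kappa+100\log\log n$, then a polynomial-time local method samples the posterior, and attains the optimal SER, up to any inverse-polynomial additive error. The constant $2$ is best possible if random subset sum is exponentially hard. Under that hypothesis, for BPSK with $(\log n)^{\omega(1)}\leq\kappa\leq n$ and $1\leq\lambda\leq(2-\zeta)\log\kappa$, there are channels whose optimal SER is $n^{-\omega(1)}$, but on which no polynomial-time decoder improves the zero-forcing guarantee by more than a constant factor. The main tool is a weak Poincar\'e inequality, obtained by exchanging symbols between two posterior samples.
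\end{abstract}

\section{Introduction}

Optimal detection in multiple-input multiple-output (MIMO) systems is NP-hard in the worst case \cite{Verdu}. Receivers therefore rely on cheaper rules, such as zero-forcing (ZF) and the box-relaxation optimization (BRO) decoder. For iid Gaussian channels, Thrampoulidis, Xu and Hassibi \cite{TXH} computed the limiting symbol error rate of the BRO and compared it with ZF and with the matched filter bound (MFB). They closed with a suggestion: because the errors are few and asymptotically independent, local methods should be able to reduce them further. They also asked about channels that are not Gaussian.

In this paper we study how far this suggestion goes when nothing is assumed about the origin of the channel. Suppose that a linear front end leaves independent errors at rate $\eps$. Can local corrections go all the way to the optimal decoder? Roughly speaking, we find that the answer depends on the product of $\eps$ and the condition number. If the product is small enough, they can, on every channel. If it is large enough, then on some channels no efficient method can, unless random subset sum is easier than is believed.

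\subsection{Problem formulation}

We observe $\y=\A\x_0+\z\in\R^m$. The matrix $\A\in\R^{m\times n}$ is deterministic and known, and has columns $\ab_j$. The entries of $\x_0$ are iid uniform on $\Cc=\{\pm1,\pm3,\ldots,\pm(M-1)\}$, with $M$ fixed. We absorb the noise level into $\A$, so that $\z\sim\Nn(0,\Ib)$, and we write $\G=\A^T\A$. Square QAM on a complex channel is included through its real representation. Logarithms are natural unless a base is shown, and $Q$ is the standard normal tail function.

\noindent\textbf{Channel class}. We call $\A$ a \emph{$(\lambda,\kappa)$-channel} if a diagonal matrix $\Lam=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$ is given with
\begin{equation}\label{eq:class}
\lambda\Ib\preceq\Lam\preceq\G\preceq\kappa\Lam .
\end{equation}
Every matrix of full column rank qualifies with $\Lam=\lambda\Ib$, where $\lambda$ is the least eigenvalue of $\G$ and $\kappa$ is its condition number. Allowing a general $\Lam$ means that unequal user powers need not count towards $\kappa$.

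\noindent\textbf{Optimal decoder}. The posterior distribution of $\x_0$ is
\begin{equation}\label{eq:post}
\mu_\y(\x)\propto\exp\big(-\tfrac12\|\y-\A\x\|^2\big),\qquad \x\in\Cc^n .
\end{equation}
The error probability of symbol $j$ is minimized by the mode of the $j$th marginal of $\mu_\y$. We denote the minimum by $P_j^{\rm opt}$.

\noindent\textbf{Symbol error rate}. The SER of a decoder is the fraction of symbols that it decides wrongly. We write $P_e$ for its expectation and $P_e^{\rm opt}=\frac1n\sum_jP_j^{\rm opt}$. The ZF decoder rounds $\G^{-1}\A^T\y$ to $\Cc^n$. Since $\G^{-1}\preceq\Ib/\lambda$, it has
\begin{equation}\label{eq:ZF}
P_e\leq 2(1-1/M)\,Q(\sqrt\lambda)\leq e^{-\lambda/2}.
\end{equation}

\subsection{Contribution and related work}

We give a polynomial-time local method that samples from \eqref{eq:post}, with inverse-polynomial error, on every large $(\lambda,\kappa)$-channel with $\lambda\geq(2+\zeta)\log\kappa+100\log\log n$. It yields the optimal soft outputs and the optimal SER to the same accuracy. We also prove a converse for BPSK at $\lambda\leq(2-\zeta)\log\kappa$, conditional on the exponential hardness of random subset sum. For $(\log n)^{\omega(1)}\leq\kappa\leq n$, the two results together place the computational threshold at $\lambda\sim2\log\kappa$.

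Most earlier guarantees use randomness or genericity of the channel. For iid Gaussian matrices, approximate message passing attains the optimal large-system error rate under conditions on its fixed points \cite{Jeon}. Hu and Lu \cite{HuLu} located the exact-recovery threshold of the BRO. Papailiopoulos \cite{Pap} recently showed that a warm start followed by local search recovers the whole vector on square Gaussian channels once the SNR reaches $2\log n$. Beyond iid matrices, the Bayes risk is known for rotationally invariant designs with a narrow spectrum \cite{LFSW}, and convex decoders have been analyzed for matrices with generic singular vectors \cite{DSL}. Efficient posterior sampling for sparse regression is available under restricted isometry assumptions \cite{KSTZ}. Gibbs sampling for Gaussian MIMO channels is studied in \cite{MCMC}.

For an arbitrary matrix, specified only through its spectrum, we know of two earlier tractable regimes. If $\lambda\geq(2+\zeta)\log n$, then ZF is error-free with high probability. If the spectrum of $\G$ lies in an interval of length less than one, then the Gibbs sampler for BPSK mixes rapidly \cite{BB,EKZ}; this requires $\kappa<1+1/\lambda$. Our condition replaces $\log n$ by $\log\kappa+O(\log\log n)$. It does not subsume the results for square Gaussian channels, whose least eigenvalue is very small.

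The proof borrows several ideas. Exchanging spins between two replicas is classical in statistical physics \cite{Leb,Hou}. The Gaussian decomposition in Section \ref{sec:complete} is that of Bauerschmidt and Bodineau \cite{BB}. Annealing with weak Poincar\'e inequalities follows Huang, Mohanty, Rajaraman and Wu \cite{HMRW}. Lemma \ref{lem:orth} is related to results on random subdictionaries \cite{Tropp}, but it assumes neither incoherent columns nor an independently chosen subset.

\subsection{Paper Organization}

Section \ref{sec:main} states the main result and describes the decoder. Section \ref{sec:conv} gives the converse. Section \ref{sec:proof} proves the main result by way of Theorem \ref{thm:wpi}. Section \ref{sec:disc} lists open questions, and the Appendix contains the remaining proofs.

\section{The Cluster Decoder}\label{sec:main}

\subsection{SER performance}

We count arithmetic operations, evaluations of elementary functions, and uniform or Gaussian draws at unit cost. Total variation distance is denoted by $\TV$.

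\begin{thm}[Posterior sampling]\label{thm:main}
Fix $M$, $\zeta\in(0,1]$ and $a\geq1$. There is a randomized algorithm using $n^{O(a/\zeta)}$ operations such that, for all $n\geq n_0(M,\zeta,a)$ and every $(\lambda,\kappa)$-channel with
\begin{equation}\label{eq:cond}
\lambda\geq(2+\zeta)\log\kappa+100\log\log n,
\end{equation}
the law $\hat\mu_\y$ of its output given $\y$ satisfies
$$\E\,\TV(\hat\mu_\y,\mu_\y)\leq n^{-a}.$$
\end{thm}

The expectation is over the data and the noise only. Repeating the sampler and taking a plurality vote in each coordinate gives a decoder; see Appendix \ref{app:cor}.

\begin{cor}[Optimal SER]\label{cor:ser}
Under the assumptions of Theorem \ref{thm:main}, $n^{O(a/\zeta)}$ operations suffice to compute each marginal of $\mu_\y$ with expected $\ell_1$ error at most $n^{-a}$, and an estimate $\x^*$ with
$$\Pro(x_j^*\neq x_{0,j})\leq P_j^{\rm opt}+n^{-a}\qquad\text{for every } j.$$
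\end{cor}

We add three remarks.

\subsubsection{On the condition}
Inequality \eqref{eq:cond} says that the ZF guarantee $e^{-\lambda/2}$ is at most $\kappa^{-1-\zeta/2}(\log n)^{-50}$. There is a simple interpretation. Independent residual errors at rate $\eps$ create interference of power about $\eps\|\G\|$ in the worst direction, and the condition keeps this below the noise.

\subsubsection{Comparison to the matched filter bound}
The MFB gives $P_j^{\rm opt}\geq Q(\|\ab_j\|)$. If $\|\ab_j\|^2=O(\log n)$, the corollary with $a$ large therefore gives the optimal error probability up to a factor $1+o(1)$. If $\|\ab_j\|^2=O(\log\log n)$ for all $j$, even the optimal decoder makes $n/(\log n)^{O(1)}$ errors on average. The theorem thus reaches far below the exact-recovery regime.

\subsubsection{Constants}
We have not optimized the number $100$, the threshold $n_0$ or the running time. The result is asymptotic, and the decoder is not meant to be used as it stands.

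\subsection{Description of the sampler}\label{sec:alg}

Strongly correlated symbols may have to change together. We therefore update small groups of symbols, chosen according to the angles between their column spans. With $b=12a+30$, set
\begin{equation}\label{eq:par}
\begin{gathered}
L=\log n,\qquad \rho=L^{-15},\qquad\Delta=16\kappa L^{32},\\
\ell=\Big\lceil\frac{2(b+2)L}{\zeta\log\Delta}\Big\rceil .
\end{gathered}
\end{equation}
Note that $\ell=o(L)$.

\noindent\textbf{Clusters}. For $S\subset[n]$, let $\Pb_S$ be the orthogonal projector onto the span of $\{\ab_j:j\in S\}$. Disjoint sets $S,S'$ are \emph{linked} if $\|\Pb_S\Pb_{S'}\|>\rho$. \emph{Clusters} are defined recursively: each singleton is a cluster, and so is the union of two linked clusters. Let $\Fc$ be the family of clusters of size at most $\ell$. It depends on the channel only through $\G$. Lemma \ref{lem:count} shows that $|\Fc|\leq2n^{1+2(b+2)/\zeta}$, so $\Fc$ can be listed in polynomial time by repeated merging.

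\noindent\textbf{Local update}. Choose $S\in\Fc$ uniformly, and redraw $\x_S$ from the posterior given the other symbols. This costs $M^\ell n^{O(1)}$ operations.

\noindent\textbf{Annealing}. Let $K=\lceil16n\kappa\rceil$, $\Bb=(\G-\Lam)/K$ and $\G_k=\Lam+k\Bb$. Put $\h_K=\A^T\y$. For $k=K-1,\ldots,0$, draw
$$\h_k\sim\Nn\big(\G_k\G_{k+1}^{-1}\h_{k+1},\ \G_k-\G_k\G_{k+1}^{-1}\G_k\big).$$
By Gaussian conditioning, given $\x_0$ we have $\h_0\sim\Nn(\Lam\x_0,\Lam)$, and the increments $\h_{k+1}-\h_k$ are $\Nn(\Bb\x_0,\Bb)$, independent of each other and of $\h_0$. Thus $\G_k^{-1/2}\h_k$ is an output of the $(\lambda,\kappa)$-channel $\G_k^{1/2}$, with posterior
$$\mu_k(\x)\propto\exp\big(\h_k^T\x-\tfrac12\x^T\G_k\x\big).$$
Here $\mu_K=\mu_\y$. At the other end, $\Lam^{-1}\h_0$ is the unrounded ZF estimate plus a dither that makes its errors independent, and $\mu_0$ is a product measure.

The sampler draws $\x$ from $\mu_0$. Then, for $k=1,\ldots,K$, it performs $8n|\Fc_k|$ local updates for $\mu_k$, where $\Fc_k$ is the cluster family of $\G_k$. If $\kappa>n^{a+2}$, it skips all of this and returns the ZF decision.

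\section{A Matching Converse for BPSK}\label{sec:conv}

\subsection{Setting}

Let $M=2$. In this section a decoder is a randomized polynomial-time algorithm in the usual bit model, which reads $\A$ and $\y$ to polynomially many digits. We make the following assumption.

\begin{hyp}
For every integer $c\geq2$ there is $\gamma>0$ such that the following holds for all large $N$. Let $w_1,\ldots,w_N$ be independent uniform $cN$-bit integers, and let $s$ be uniform on $\{0,1\}^N$. No circuit of size $2^{\gamma N}$ recovers $s$ from the weights and $\sum_iw_is_i$ with probability at least $1/2$.
\end{hyp}

This is an exponential form of a standard cryptographic assumption \cite{IN}. Known algorithms take exponential time when the weights have $\Theta(N)$ bits (e.g., \cite{BCJ}). The polynomial-time lattice attack \cite{LO} needs weights with order $N^2$ bits.

\subsection{SER performance of efficient decoders}

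\begin{thm}[Converse]\label{thm:conv}
Assume the subset-sum hypothesis. There is a constant $c_1>0$ with the following property. Fix $\zeta\in(0,1]$, and let $\kappa$ and $\lambda$ depend on $n$ so that
$$\kappa\leq n,\quad\frac{\log\kappa}{\log\log n}\to\infty,\quad 1\leq\lambda\leq(2-\zeta)\log\kappa .$$
Then, for large $n$, there is a distribution on $(\lambda,\kappa)$-channels with $m=(1+o(1))n$ such that, on average over the channel:

(a) $P_e^{\rm opt}=n^{-\omega(1)}$;

(b) every polynomial-time decoder has $P_e\geq c_1Q(\sqrt\lambda)$ for all large $n$.
\end{thm}

The proof is in Appendix \ref{app:conv}. By \eqref{eq:ZF}, ZF is within a constant factor of every efficient decoder on these channels. Moreover $Q(\sqrt\lambda)\geq1/n$ for large $n$, so the conclusion of Corollary \ref{cor:ser} fails already for $a=2$. Under the hypothesis, the factor $2+\zeta$ in \eqref{eq:cond} cannot be replaced by $2-\zeta$.

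\section{Proof of main result}\label{sec:proof}

Throughout, \eqref{eq:cond} holds and $n$ is large in terms of $M,\zeta,a$ only. In particular $\ell\leq L$. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly over the channel.

\subsection{Main technical result}

For $f:\Cc^n\to\R$, let $\Pi_Sf=\E_{\mu_\y}[f\mid\x_{S^c}]$ and $\operatorname{osc}f=\max f-\min f$.

\begin{thm}[Weak Poincar\'e inequality]\label{thm:wpi}
For every $(\lambda,\kappa)$-channel satisfying \eqref{eq:cond}, there is a function $p(\y)\geq0$ with $\E\,p(\y)\leq n^{-b}$ such that, for all $\y$ and all $f$,
$$\Var_{\mu_\y}f\leq4\sum_{S\in\Fc}\E_{\mu_\y}(f-\Pi_Sf)^2+p(\y)(\operatorname{osc}f)^2 .$$
\end{thm}

The last term allows for deep local optima of small posterior mass. Annealing keeps the sampler away from them, as we show next.

\subsection{Proof of Theorem \ref{thm:main}}

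Suppose first that $\kappa>n^{a+2}$. The expected distance between $\mu_\y$ and the point mass at the ZF decision equals the block error probability of ZF. By \eqref{eq:ZF} and \eqref{eq:cond}, this is at most $ne^{-\lambda/2}\leq n^{-a}$. We may therefore assume $K\leq17n^{a+3}$, and the running time is as claimed.

\subsubsection{Consecutive posteriors are close}
Let $W=n^{4a+10}$ and $r_k=\mu_k\{\x:\mu_k(\x)>W\mu_{k+1}(\x)\}$. We claim that
\begin{equation}\label{eq:warm}
\E\,r_k\leq5/\sqrt W .
\end{equation}
Draw $\x'$ from $\mu_k$. The vector $\g=\h_{k+1}-\h_k-\Bb\x_0$ is $\Nn(0,\Bb)$ and independent of $(\x_0,\h_k,\x')$. With
$$\Lc(\x)=\exp\big(\g^T(\x-\x_0)-\tfrac12(\x-\x_0)^T\Bb(\x-\x_0)\big),$$
we have
$$\frac{\mu_k(\x')}{\mu_{k+1}(\x')}=\Big(\sum_\x\mu_k(\x)\Lc(\x)\Big)\cdot\frac1{\Lc(\x')} .$$
Over $\g$, the first factor has mean $1$ and the second has mean $e^v$, where $v=(\x'-\x_0)^T\Bb(\x'-\x_0)$.

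The pairs $(\x',\h_k)$ and $(\x_0,\h_k)$ have the same law. Hence $\G_k^{1/2}(\x'-\x_0)$ is a difference of two standard Gaussian vectors, and its norm is at most $4\sqrt n$ except with probability $2e^{-n/2}$. As $\Bb\preceq(\kappa/K)\G_k$, this gives $v\leq1$. Markov's inequality at level $\sqrt W$, applied to both factors, proves \eqref{eq:warm}.

\subsubsection{One stage}
Consider the stage with target $\mu_{k+1}$, and write $\Fc,\Pi_S,p$ for the objects of that stage. The update kernel $\Kc=|\Fc|^{-1}\sum_S\Pi_S$ is an average of orthogonal projections in $L^2(\mu_{k+1})$. So it is self-adjoint, $\Kc^2\preceq\Kc$, and
$$\Var(\Kc f)\leq\Var f-|\Fc|^{-1}\sum_{S}\E(f-\Pi_Sf)^2 .$$
Take $f=\min\{\mu_k/\mu_{k+1},W\}$ and $V_t=\Var(\Kc^tf)$. Every $\Kc^tf$ takes values in $[0,W]$, so Theorem \ref{thm:wpi} gives
$$V_{t+1}\leq V_t-\frac{V_t-pW^2}{4|\Fc|}.$$
At $T=8n|\Fc|$ we obtain $V_T\leq W^2(e^{-2n}+p)$. The measure $f\mu_{k+1}$ is dominated by $\mu_k$ and has mass at least $1-r_k$. Therefore
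$$\TV(\mu_k\Kc^T,\mu_{k+1})\leq r_k+W(e^{-n}+\sqrt p).$$

\subsubsection{Summing over stages}
Markov kernels contract total variation, so the errors of the stages add. After averaging over $\y$ and the $\h_k$, their sum is at most
$$K\big(5W^{-1/2}+We^{-n}+Wn^{-b/2}\big)\leq n^{-a}.$$
Convexity of $\TV$ completes the proof.\hfill$\square$

\subsection{Sparsity of joint error events}

From now on let $\x=\x_0$, and let $\x'$ be a sample from $\mu_\y$, conditionally independent of $\x$ given $\y$. Thus $(\x,\x')\sim\mu_\y\otimes\mu_\y$ given $\y$. Put
$$\db=(\x-\x')/2,\qquad D=\{j:d_j\neq0\}.$$
Let $\tilde\y$ be $\G^{-1}\A^T\y$ plus independent $\Nn(0,\Lam^{-1}-\G^{-1})$ noise. Then $\tilde\y-\x\sim\Nn(0,\Lam^{-1})$ is independent of $\x$, and
\begin{equation}\label{eq:nish}
(\x',\y,\tilde\y)\stackrel{d}{=}(\x,\y,\tilde\y).
\end{equation}

Set $\eps_j=3e^{-\lambda_j/2}$ and $\eps=3e^{-\lambda/2}$. Condition \eqref{eq:cond} gives
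\begin{equation}\label{eq:eps}
\eps\Delta\leq\Delta^{-\zeta/2}\leq\tfrac12,\qquad\kappa\max_j\lambda_j\eps_j\leq\kappa\lambda\eps=o(1).
\end{equation}
For the second part, use $\kappa\leq e^{\lambda/(2+\zeta)}$ and $\lambda\to\infty$.

The next lemma takes the place of the asymptotic independence of errors in \cite{TXH}. It is only an upper bound, but it holds for sets of every size.

\begin{lem}\label{lem:spread}
For every $I\subset[n]$, $\Pro(I\subset D)\leq\prod_{j\in I}\eps_j$.
\end{lem}
\begin{proof}
Let $\pi(s|\cdot)$ denote the conditional probability that $\x_I=s$. Then $\pi(s|\tilde\y)=\E[\pi(s|\y)\mid\tilde\y]$. By concavity of the geometric mean,
\begin{align*}
\Pro(\x_I=s,\x_I'=s')&\leq\E\sqrt{\pi(s|\y)\pi(s'|\y)}\\
&\leq\E\sqrt{\pi(s|\tilde\y)\pi(s'|\tilde\y)}\\
&=\prod_{j\in I}\tfrac1Me^{-\lambda_j(s_j-s_j')^2/8}.
\end{align*}
Sum over all $s,s'$ that differ in every coordinate, and use $\sum_{k\neq0}e^{-\lambda_jk^2/2}\leq\eps_j$.
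\end{proof}

\subsection{Proof of Theorem \ref{thm:wpi}}

\subsubsection{Strategy}
Given $\y$ and the unordered pairs $\{x_j,x_j'\}$, only the signs of $\db$ on $D$ remain random. We will see that their law is proportional to $\exp(-\|\A\db\|^2)$, whatever the value of $\y$. We split $D$ into small clusters, show that their spans are nearly orthogonal, and show that each cluster carries little energy. The clusters then interact weakly. This gives a Poincar\'e inequality for the signs, which we transfer to $\mu_\y$.

We repeatedly use two consequences of \eqref{eq:class}. For all $S$ and $\w$,
\begin{equation}\label{eq:frame}
\|\Pb_S\w\|^2\leq\sum_{j\in S}\frac{(\ab_j^T\w)^2}{\lambda_j},\quad\ \sum_{j=1}^n\frac{(\ab_j^T\w)^2}{\lambda_j}\leq\kappa\|\w\|^2 .
\end{equation}
The first follows from $\Pb_S=\A_S\G_{SS}^{-1}\A_S^T$ and $\G_{SS}\succeq\Lam_{SS}$. The second follows from $\|\A\Lam^{-1/2}\|^2\leq\kappa$.

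\subsubsection{Splitting $D$ into clusters}

\begin{lem}\label{lem:count}
For $s\leq2L$, each index lies in at most $\Delta^{s-1}$ clusters of size $s$. In particular, $|\Fc|\leq2n\Delta^{\ell-1}\leq2n^{1+2(b+2)/\zeta}$.
\end{lem}
\begin{proof}
Let $|S|\leq2L$. Call $j$ a neighbor of $S$ if $\|\Pb_S\ab_j\|^2/\lambda_j>\rho^2/(2L)$. Summing the second inequality in \eqref{eq:frame} over an orthonormal basis of the range of $\Pb_S$ shows that $S$ has at most $4L^2\kappa/\rho^2=\Delta/4$ neighbors.

If $S'$ is linked to $S$, some unit vector $\w$ in the range of $\Pb_S$ has $\|\Pb_{S'}\w\|>\rho$. If also $|S'|\leq2L$, the first inequality in \eqref{eq:frame} shows that $S'$ contains a neighbor of $S$.

Let $N_s$ be the largest number of clusters of size $s$ through one index. Then $N_1=1$ and $N_s\leq\frac\Delta4\sum_{t=1}^{s-1}N_tN_{s-t}$. This is the Catalan recursion, so $N_s\leq4^{s-1}(\Delta/4)^{s-1}$.
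\end{proof}

Start from the singletons of $D$ and merge linked parts, following a fixed rule, until no two parts are linked. If a part ever exceeds size $\ell$, the first such part is a cluster inside $D$ of size at most $2\ell$. By Lemmas \ref{lem:spread} and \ref{lem:count}, together with \eqref{eq:par} and \eqref{eq:eps}, this has probability at most
\begin{equation}\label{eq:big}
\sum_{s=\ell+1}^{2\ell}n\Delta^{s-1}\eps^s\leq n\ell(\eps\Delta)^\ell\leq Ln^{-b-1}.
\end{equation}
Otherwise we say that $D$ \emph{splits}, and we let $\Bc\subset\Fc$ be the final partition. Its members are called \emph{blocks}. If $D$ does not split, put $\Bc=\emptyset$. Blocks are disjoint, so for distinct $S_1,\ldots,S_k\in\Fc$,
\begin{equation}\label{eq:bspread}
\Pro(S_1,\ldots,S_k\in\Bc)\leq\prod_i\eps^{|S_i|}.
\end{equation}

For each $S\in\Fc$, fix a matrix $\Ub_S$ whose columns form an orthonormal basis of the range of $\Pb_S$. We call these columns \emph{basis vectors}; there are polynomially many. When $D$ splits, define
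$$\Ub=[\Ub_S]_{S\in\Bc},\quad\Rb=\Ub^T\Ub-\Ib,\quad\xib_S=\Ub_S^T\A_S\db_S,$$
and stack the $\xib_S$ into $\xib$, so that $\A\db=\Ub\xib$. Since no two blocks are linked, all entries of $\Rb$ are at most $\rho$ in absolute value.

\subsubsection{The blocks are nearly orthogonal}
There may be almost $n$ blocks, so small entries alone do not bound $\|\Rb\|$. We use the following deterministic fact, proved in Appendix \ref{app:matrix}.

\begin{lem}\label{lem:matrix}
Let $\Rb$ be a symmetric matrix of order at most $n$, with entries in $[-\rho,\rho]$. Suppose that $H\geq1$ and that
$$\sum_i\min\{(\Rb\vb)_i^2,\rho^2\}\leq H\rho^2\|\vb\|^2$$
for all vectors $\vb$ with entries in $\{0,\pm1\}$. Then $\|\Rb\|\leq CH\rho L^2$, where $C$ is an absolute constant.
\end{lem}

\begin{lem}\label{lem:orth}
W.o.p., if $D$ splits then $\|\Rb\|\leq L^{-9}$.
\end{lem}
\begin{proof}
Fix $\w$ and put $t_S=\min\{\|\Pb_S\w\|^2/\rho^2,1\}$. We have $e^t\leq1+2t$ on $[0,1]$. Expanding the product and using \eqref{eq:bspread},
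$$\E\exp\Big(\sum_{S\in\Bc}t_S\Big)\leq\prod_{S\in\Fc}\big(1+2t_S\eps^{|S|}\big).$$
Lemma \ref{lem:count} and \eqref{eq:eps} give $\sum_{S\ni j}\eps^{|S|}\leq2\eps$ for every $j$. By \eqref{eq:frame}, the product is therefore at most
$$\exp(4\eps\kappa\|\w\|^2/\rho^2)\leq\exp(\|\w\|^2).$$
There are at most $(2\ell|\Fc|)^k\leq e^{kL^2}$ signed sums of $k$ basis vectors. By Markov's inequality and a union bound, w.o.p.
\begin{equation}\label{eq:trunc}
\sum_{S\in\Bc}\min\{\|\Pb_S\w\|^2,\rho^2\}\leq\rho^2\big(\|\w\|^2+2kL^2\big)
\end{equation}
for every $k\geq1$ and every such sum $\w$.

Now let $\vb$ have $k$ nonzero entries, all $\pm1$, and let $\w=\Ub\vb$. Then $\|\w\|^2\leq(1+\|\Rb\|)k$. If $v_i=0$ and column $i$ of $\Ub$ belongs to block $S$, then $|(\Rb\vb)_i|\leq\|\Pb_S\w\|$. Each block has at most $L$ columns, so \eqref{eq:trunc} gives
$$\sum_i\min\{(\Rb\vb)_i^2,\rho^2\}\leq k\rho^2+L\rho^2\big(\|\w\|^2+2kL^2\big).$$
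Hence Lemma \ref{lem:matrix} applies with $H=4L^3(1+\|\Rb\|)$. It yields $\|\Rb\|\leq4CL^{-10}(1+\|\Rb\|)$, and the claim follows.
\end{proof}

\subsubsection{The blocks have low energy}
A column of $\A$ can be very long. The next lemma shows that long columns enter a block only in combinations that nearly cancel. Its bound does not depend on $\kappa$, which is what allows the constant $2$ in \eqref{eq:cond}.

\begin{lem}\label{lem:energy}
W.o.p., if $D$ splits then $\|\xib_S\|\leq L^4$ for all $S\in\Bc$.
\end{lem}
\begin{proof}
Fix a basis vector $\ub$ and put $c_j=\ub^T\ab_j$. Call $j$ \emph{heavy} if $|c_j|>1$, and \emph{light} otherwise. By \eqref{eq:frame} and \eqref{eq:eps}, $\sum_jc_j^2\eps_j=o(1)$. The following three statements hold w.o.p.

(i) $|\ub^T\A\db|\leq L$. Indeed, $2\A\db=(\y-\A\x')-(\y-\A\x)$, and both terms are standard Gaussian by \eqref{eq:nish}.

(ii) $D$ contains at most $L^2$ heavy indices. By Lemma \ref{lem:spread}, the probability that it contains $t$ or more is at most $(\sum_{j\text{ heavy}}\eps_j)^t\leq e^{-t}$.

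(iii) $|\sum_{j\text{ light}}c_jd_j|\leq L^2$. To see this, let $m_j=\E[x_j\mid\tilde y_j]$. For light $j$, the variables $c_j(x_j-m_j)$ are independent, centered and bounded by $2M$. Comparing $m_j$ with the symbol nearest to $\tilde y_j$ gives $\E(x_j-m_j)^2\leq4M^2\eps_j$, so their total variance is $o(1)$. By Bernstein's inequality, their sum is w.o.p. at most $L^2$ in absolute value. By \eqref{eq:nish} the same holds with $\x'$ in place of $\x$. Subtracting gives (iii).

By a union bound, (i)--(iii) hold w.o.p. for all basis vectors at once. Suppose that $D\neq\emptyset$ splits, and let $\Xi=\max_{S\in\Bc}\|\xib_S\|$. Let $\ub$ be a column of $\Ub_S$ for some $S\in\Bc$, and let $\xi$ be the corresponding entry of $\xib_S$. Let $\Hc$ consist of $S$ and all blocks that contain an index heavy for $\ub$. Then
$$\ub^T\A\db=\xi+\sum_{S'\in\Hc\setminus\{S\}}\ub^T\Ub_{S'}\xib_{S'}+\sum_{j\in D\setminus\bigcup\Hc}c_jd_j .$$
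By (ii), the middle sum is at most $L^2\rho\,\Xi$ in absolute value. The last sum differs from the one in (iii) by at most $(L^2+1)L$ light terms, each bounded by $M$. Together with (i), this gives $|\xi|\leq4ML^3+L^2\rho\,\Xi$. Hence $\Xi\leq\sqrt L\,(4ML^3+L^{-13}\Xi)$, and so $\Xi\leq L^4$.
\end{proof}

\subsubsection{Completing the proof}\label{sec:complete}
Let $\Gc$ be the event that $D$ splits, that $\|\Rb\|\leq\eta:=L^{-9}$, and that $\|\xib_S\|\leq L^4$ for all blocks. Put $p(\y)=\Pro(\Gc^c\mid\y)$. By \eqref{eq:big} and Lemmas \ref{lem:orth} and \ref{lem:energy}, $\E\,p(\y)\leq n^{-b}$.

Fix $\y$. Condition on $\Gc$ and on all the unordered pairs $\{x_j,x_j'\}$, and call the resulting law $\nu$. The pairs determine $D$, $\Bc$, $\Rb$ and the midpoint $\bar\x=(\x+\x')/2$. By the parallelogram law,
$$\mu_\y(\x)\mu_\y(\x')\propto\exp\big(-\|\y-\A\bar\x\|^2-\|\A\db\|^2\big).$$
So $\nu$ gives the signs of $\db$ the weight $\exp(-\|\xib\|^2-\xib^T\Rb\xib)$, restricted to $\|\xib_S\|\leq L^4$ for each block. This restriction is a product over blocks, and $\nu$ is invariant under $\db\mapsto-\db$.

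Let $\Jb=2(\eta\Ib-\Rb)$, so that $0\preceq\Jb\preceq4\eta\Ib$. Introduce $\phib=\Jb^{1/2}\xib+\g$, with $\g$ an independent standard Gaussian vector. The joint weight of the signs and $\phib$ is
$$\exp\big(-(1+\eta)\|\xib\|^2+\phib^T\Jb^{1/2}\xib-\tfrac12\|\phib\|^2\big).$$
Given $\phib$, the blocks are therefore independent. It follows that $\Cov(\xib\mid\phib)\preceq L^8\Ib$, and
\begin{equation}\label{eq:cov}
\Cov(\Jb^{1/2}\xib\mid\phib)\preceq4\eta L^8\Ib\preceq\tfrac12\Ib .
\end{equation}
The negative log-density of $\phib$ has Hessian $\Ib-\Cov(\Jb^{1/2}\xib\mid\phib)\succeq\frac12\Ib$. By the Brascamp--Lieb inequality \cite{BL}, $\Var F(\phib)\leq2\,\E\|\nabla F\|^2$ for smooth $F$.

Write $f=f(\x)$ and take $F(\phib)=\E[f\mid\phib]$. Then $\nabla F=\Cov(f,\Jb^{1/2}\xib\mid\phib)$. By \eqref{eq:cov} and Cauchy--Schwarz, $\|\nabla F\|^2\leq\frac12\Var(f\mid\phib)$. The law of total variance, followed by the Efron--Stein inequality given $\phib$, yields
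\begin{align*}
\Var_\nu f&\leq2\,\E\Var(f\mid\phib)\\
&\leq2\sum_{S\in\Bc}\E\Var(f\mid\phib,\db_{S^c})\\
&\leq2\sum_{S\in\Bc}\E_\nu\big(f(\x)-\Pi_Sf(\x)\big)^2 .
\end{align*}
The last step holds because $\db_{S^c}$ determines $\x_{S^c}$, and hence $\Pi_Sf(\x)$.

By symmetry, $f(\x)$ and $f(\x')$ have the same law under $\nu$. Therefore
\begin{align*}
\tfrac12\E_\nu\big(f(\x)-f(\x')\big)^2&\leq2\Var_\nu f\\
&\leq4\sum_{S\in\Fc}\E_\nu\big(f(\x)-\Pi_Sf(\x)\big)^2 .
\end{align*}
Finally, $\Var_{\mu_\y}f=\frac12\E[(f(\x)-f(\x'))^2\mid\y]$. Averaging the last display over the unordered pairs bounds the contribution of $\Gc$ by $4\sum_{S\in\Fc}\E_{\mu_\y}(f-\Pi_Sf)^2$. The contribution of $\Gc^c$ is at most $p(\y)(\operatorname{osc}f)^2$.\hfill$\square$

\section{Discussion and Future work}\label{sec:disc}

Under \eqref{eq:cond}, local updates turn a dithered ZF estimate into an almost exact posterior sample on every channel. For BPSK with $(\log n)^{\omega(1)}\leq\kappa\leq n$, the leading term $2\log\kappa$ is optimal under the subset-sum hypothesis.

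Two questions raised by \cite{TXH} remain open at this level of generality. The first is constant SNR. Our argument needs the term $\log\log n$, because it treats all block sizes up to $\ell$ at once. We do not know whether a constant $\lambda$ suffices when $\kappa$ is bounded.

The second concerns channels with very weak or missing eigenmodes, such as square or overloaded Gaussian systems. There the BRO works and ZF does not. Our annealing path consists of true posteriors and begins with independent scalar channels. We do not have a comparable path that begins at the output of the BRO.

\appendix

\subsection{Proof of Corollary \ref{cor:ser}}\label{app:cor}

Run the sampler with exponent $a+1$, independently $R=\lceil n^{2a+2}\rceil$ times on the same $\y$. Let $\hat\pi_j$ be the empirical law of coordinate $j$, and let $\pi_j$ be the $j$th marginal of $\mu_\y$. Then
$$\E\|\hat\pi_j-\pi_j\|_1\leq2n^{-a-1}+\sqrt{M/R}\leq n^{-a}.$$
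Let $x_j^*$ maximize $\hat\pi_j$. Its excess error probability is $\E[\max_s\pi_j(s)-\pi_j(x_j^*)]$, which is at most $\E\|\hat\pi_j-\pi_j\|_1$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:matrix}}\label{app:matrix}

By scaling, take $\rho=1$. Fix $\vb$ with $k$ nonzero entries, all $\pm1$, and put $f_i=(\Rb\vb)_i$. We first show that
\begin{equation}\label{eq:weak}
\#\{i:|f_i|\geq t\}\leq100Hk/t\qquad(t\geq2).
\end{equation}
Form $\tilde\vb$ by keeping each entry of $\vb$ independently with probability $2/t$. Suppose that $|f_i|\geq t$. Then $X=(\Rb\tilde\vb)_i$ has $|\E X|\geq2$, and $X-\E X$ is a sum of independent centered terms bounded by $1$. With $V=\Var X$,
$$\E X^4\leq8\big((\E X)^4+3V^2+V\big)\leq26(\E X^2)^2 .$$
The Paley--Zygmund inequality gives
$$\Pro(X^2\geq1)\geq\Pro(X^2\geq\tfrac14\E X^2)\geq1/50.$$
Applying the hypothesis to $\tilde\vb$ and taking expectations proves \eqref{eq:weak}.

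Since $|f_i|\leq n$, integrating \eqref{eq:weak} gives $\sum_{|f_i|\geq2}|f_i|\leq100Hk(1+L)$. The hypothesis itself gives $\sum_{|f_i|<2}f_i^2\leq4Hk$. Let $\vb'$ have $k'\geq k$ nonzero entries, all $\pm1$. Then
$$|\vb'^T\Rb\vb|\leq100Hk(1+L)+2\sqrt{Hkk'}\leq C'HL\sqrt{kk'} .$$
By symmetry of $\Rb$, the final bound also holds when $k'<k$.

Now let $\ub$ be a unit vector whose entries have absolute values $u_1^*\geq u_2^*\geq\cdots$, padded with a final zero. Write $\ub=\sum_k(u_k^*-u_{k+1}^*)\vb_k$, where $\vb_k$ carries the signs of the $k$ largest entries. By Cauchy--Schwarz,
$$\sum_k(u_k^*-u_{k+1}^*)\sqrt k=\sum_ku_k^*\big(\sqrt k-\sqrt{k-1}\big)\leq\sqrt{1+L}.$$
Thus $|\ub^T\Rb\ub|\leq C'HL(1+L)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\subsubsection{The channel}
Let $c\geq2$ be a large absolute integer, chosen below. Set
\begin{gather*}
N=\lceil(\log n)^2\rceil,\quad\theta=2Q(\sqrt\lambda),\quad n_1=\lceil2N/\theta\rceil,\\
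t=\lfloor\tfrac\zeta8\log_2\kappa\rfloor,\quad r=\lceil cN/t\rceil .
\end{gather*}
The assumptions give $N=\kappa^{o(1)}$, $n_1\leq\kappa^{1-\zeta/2+o(1)}\leq n$ and $r\log N=o(N)$.

Divide the users into groups of sizes between $n_1$ and $2n_1$. Give each user $j$ an independent uniform $cN$-bit integer $w_j$, and let $\bb_j\in\{0,\ldots,2^t-1\}^r$ list its digits in base $2^t$. Each user has a private antenna, which receives $\sqrt\lambda\,x_{0,j}$ plus noise. Each group has $r$ shared antennas, which receive $N\sum_j\bb_jx_{0,j}$ plus noise, the sum being over the group.

Then $m\leq n(1+r/n_1)=(1+o(1))n$. The matrix $\G-\lambda\Ib$ is positive semidefinite and block diagonal. Its norm is at most the largest trace of a block, which is at most
$$2n_1N^2r\,4^t\leq\kappa^{1-\zeta/4+o(1)}.$$
So every realization is a $(\lambda,\kappa)$-channel with $\Lam=\lambda\Ib$.

\subsubsection{The optimal decoder}
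Consider one group, and let $\pi$ be the posterior of its symbols given the private antennas alone. The probability that $\pi$ assigns to the true value of one symbol is $(1+e^{-Z})^{-1}$, where $Z\sim\Nn(2\lambda,4\lambda)$. The density of $Z$ at $u$ is at most $(8\pi\lambda)^{-1/2}e^{-\lambda/2}e^{u/2}$, which is $O(\theta e^{u/2})$ for $\lambda\geq1$. The function $((1+e^{-u})^{1/4}-1)e^{u/2}$ is integrable on $\R$. Hence
$$\E(1+e^{-Z})^{1/4}\leq1+C\theta$$
for an absolute constant $C$.

Let $\Lc$ be the list of vectors with $\pi(\x)\geq2^{-cN/2}$. Since $2n_1\theta\leq6N$, Markov's inequality shows that $\Lc$ misses the true vector with probability at most $2^{-cN/8}e^{6CN}$. We fix $c$ so that this is at most $2^{-N}$.

Rounding the shared outputs to multiples of $N$ recovers $\sum_j\bb_jx_{0,j}$, and hence $\sum_jw_jx_{0,j}$, except with probability $2rQ(N/2)$. The list has at most $2^{cN/2}$ members, and the weights are independent of the list and the data. Each wrong member has the correct weighted sum with probability at most $2^{-cN}$. Searching the list therefore decodes the group except with probability $3\cdot2^{-N}=n^{-\omega(1)}$. This proves (a).

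\subsubsection{Efficient decoders}
Let $\gamma$ correspond to $c$ in the hypothesis. Choose $c_1<1/24$ so that the binary entropy satisfies $h_2(12c_1)\leq\gamma/2$. Suppose that a polynomial-time decoder has $P_e<c_1\theta/2$ for infinitely many $n$. For each such $n$, there is a group in which it makes at most $n_1c_1\theta\leq3c_1N$ errors on average. We use this group to solve subset sum.

Let $p_\pm$ be the output densities of a private antenna, and let $p_0=\min\{p_+,p_-\}$. The mass of $p_0$ is $\theta$. The antenna can therefore be simulated as follows. With probability $\theta$, independently of the symbol, mark the user as \emph{erased} and draw the output from $p_0/\theta$. Otherwise draw it from $(p_{\pm}-p_0)/(1-\theta)$, according to the symbol.

Given a subset-sum instance with hidden vector $s$, draw the erasure marks. With probability $1-o(1)$, the chosen group has at least $N$ erased users. Give the first $N$ of them the weights of the instance, and regard their symbols as $2s_i-1$. Draw all other weights and symbols, and the noise, ourselves. Every private output can be generated without knowing $s$. Generating the real variables to the precision that the decoder reads changes their law by $o(1)$ in total variation, at polynomial cost.

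The shared outputs also require the $r$ digit sums $\sum_i\bb_is_i$. These are determined by the known total $\sum_iw_is_i$ together with the $r$ carries of the addition, each of which lies in $\{0,\ldots,N-1\}$. We try all $N^r=2^{o(N)}$ possibilities and run the decoder on each.

For the correct carries, the decoder sees a correctly distributed input, up to total variation $o(1)$. By Markov's inequality, with probability at least $3/4-o(1)$ it makes at most $12c_1N$ errors in the group. We search the Hamming ball of that radius around its decisions on the $N$ embedded users, testing each candidate against the total. This finds a solution, and the solution is unique except with probability $2^{N-cN}$.

Since $n^{O(1)}=2^{O(\sqrt N)}$, the whole procedure has size $2^{\gamma N/2+o(N)}$. It recovers $s$ with probability greater than $1/2$ for infinitely many $N$. Fixing its random bits gives circuits that contradict the hypothesis, which proves (b).\hfill$\square$

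\end{document}
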